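# Lower Bounds with Absolute Worst-Case Ratios 2/3 and 1/2 for Two-Dimensional Level Packing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the packing of $n$ rectangles by levels, without rotation, into a strip or into identical bins. Lodi, Martello and Vigo gave $O(n\log n)$ time lower bounds whose absolute worst-case ratios are $1/2$ for the strip and $1/4$ for bins. We present combinatorial bounds that dominate theirs, have the same time complexity, and have ratios $2/3$ and $1/2$. Unless P = NP, no polynomial-time bound has a better ratio for either problem. The proofs yield $O(n\log n)$ time algorithms with absolute approximation ratios $3/2$ and $2$. For the strip problem, which is equivalent to minimizing the makespan on one batch machine with non-identical job sizes, the best previous guarantee was $3/2+\varepsilon$, in time polynomial for each fixed $\varepsilon>0$.

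## 1 Introduction

An instance of a level packing problem consists of a width $W$ and of $n$ rectangular *items* with widths $w_j\le W$ and heights $h_j$ $(j=1,\dots,n)$. Rotation is not allowed. A *level* is a set of items of total width at most $W$, and its height is that of its tallest item. We deal with two problems:

- *level strip packing* (2LSP): partition the items into levels of minimum total height;
- *level bin packing* (2LBP): given also $H\ge\max_j h_j$, partition the items into levels and stack the levels in as few bins of height $H$ as possible.

These patterns are the two-stage cutting patterns of Gilmore and Gomory [9]. The *absolute worst-case ratio* of a lower bound $L$ is $r(L)=\inf_I L(I)/OPT(I)$, where $I$ ranges over all instances.

Lodi, Martello and Vigo [12] obtained bounds $L^s_{cut}$ for 2LSP and $L^b_{cut}=\lceil L^s_{cut}/H\rceil$ for 2LBP by letting items and levels be cut. These bounds take $O(n\log n)$ time, and their ratios are $r(L^s_{cut})=1/2$ and $r(L^b_{cut})=1/4$.

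Better ratios follow from approximation algorithms, since the value of a $\rho$-approximate solution, divided by $\rho$, is a lower bound with ratio at least $1/\rho$. Most such results for 2LSP were stated for two equivalent problems: makespan minimization on one batch machine with non-identical job sizes (Uzsoy [15]), and unsplittable capacitated vehicle routing on a path with the depot at one end. Zhang, Cai, Lee and Wong [17] obtained the ratio $7/4$, and also $3/2$ when every item wider than $W/2$ is at least as tall as every item of width at most $W/2$. Dósa, Tan, Tuza, Yan and Sik Lányi [7] obtained $17/10$, and Wu and Lu [16] obtained $1.6$ (as reported in [14]). The best result we know is the $(3/2+\varepsilon)$-approximation of Mathieu and Zhou [14]. It holds more generally for routing on trees, and uses a dynamic program that is polynomial for each fixed $\varepsilon>0$. An asymptotic scheme was given by Das, Mathieu and Mozes [6].

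For 2LBP, the hybrid algorithm of Chung, Garey and Johnson [5] has asymptotic ratio at most $17/8$, and Caprara, Lodi and Monaci [4] gave asymptotic approximation schemes. These guarantees contain additive terms. The absolute ratio $2$ is known when the level constraint is dropped (Harren, Jansen, Prädel, Schwarz and van Stee [10]), but the packings produced there need not consist of levels.

In this paper we define lower bounds $L^s\ge L^s_{cut}$ and $L^b\ge L^b_{cut}$, computable in $O(n\log n)$ time, and prove that

$$r(L^s)=\frac23,\qquad r(L^b)=\frac12 .$$

Within the same time we construct a strip packing of height at most $\frac32L^s$ and a packing into at most $2L^b$ bins. For 2LSP, this removes the $\varepsilon$ from the guarantee of [14] and reduces the running time to that of sorting. Section 2 introduces the relaxation on which both bounds rest. Sections 3.1 and 3.2 treat 2LSP and 2LBP, respectively. Section 4 recalls why the two ratios cannot be improved in polynomial time unless P = NP. The analysis is theoretical, and we report no computational experiments.

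All data are positive integers, and running times count arithmetic operations and comparisons. An item is *wide* if $w_j>W/2$ and *narrow* otherwise. We write $w(K)$ for the total width of a set $K$ of items.

## 2 A Mathematical Model

Number the items so that $h_1\ge\dots\ge h_n$. Put $h_{n+1}=0$ and $d_j=h_j-h_{j+1}$. For a partition $S$ of the items into levels, let $N_j(S)$ be the number of levels that contain at least one of the items $1,\dots,j$, with $N_0(S)=0$. A level whose smallest index is $i$ has height $\sum_{j\ge i}d_j$. Hence the total height of $S$ is

$$h(S)=\sum_{j=1}^n d_jN_j(S). \tag{1}$$

For $j=0,\dots,n$, let $R_j$ be the number of wide items among $1,\dots,j$, and define

$$A_j=\sum_{i=1}^j w_i,\qquad C_j=\left\lceil \frac{A_j}{W}\right\rceil,\qquad D_j=\left\lceil \frac{2A_j}{W}\right\rceil-R_j .$$

The term $\lceil 2A_j/W\rceil$ grows by $0$ or $1$ at a narrow item, and by $1$ or $2$ at a wide item. Therefore

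$$D_j-D_{j-1}\in\{0,1\},\qquad R_j-R_{j-1}\in\{0,1\}. \tag{2}$$

The model has one variable $e_j$ per item. It represents the number of levels counted by $N_j(S)$ that contain no wide item at all. Let

$$f_j(y)=\max\{R_j+y,\;D_j-y\}\qquad(j=0,\dots,n),$$

and let $E$ be the set of integer vectors $e$ with $0=e_0\le e_1\le\dots\le e_n\le n$. The model is

$$\min\; z(e)=\sum_{j=1}^n d_jf_j(e_j)\qquad\text{subject to } e\in E. \tag{3}$$

A maximum of two numbers is at least their average, and $R_j+D_j\ge 2A_j/W$. Thus

$$f_j(y)\ge C_j\qquad\text{for every integer } y. \tag{4}$$

**Lemma 1** *For every partition $S$ into levels there is $e\in E$ such that $f_j(e_j)\le\min\{N_j(S),\,2C_j\}$ for all $j$.*

**Proof** Write $N_j=N_j(S)$. Let $\hat e_j$ be the number of levels counted by $N_j$ that contain no wide item. This number is non-decreasing in $j$. Exactly $R_j$ other levels contain a wide item of index at most $j$, so $R_j+\hat e_j\le N_j$.

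Each of the remaining $N_j-R_j-\hat e_j$ counted levels contains a wide item of index greater than $j$. Items $1,\dots,j$ occupy less than half of such a level. Hence

$$\frac{2A_j}{W}\le 2(R_j+\hat e_j)+(N_j-R_j-\hat e_j)=N_j+R_j+\hat e_j .$$

The right-hand side is an integer, so $D_j-\hat e_j\le N_j$.

Set $e_j=\min\{\hat e_j,D_j\}$. Then $e\in E$ by (2), and both inequalities remain true, so $f_j(e_j)\le N_j$. Moreover, $0\le e_j\le D_j$ gives $f_j(e_j)\le R_j+D_j=\lceil 2A_j/W\rceil\le 2C_j$. $\square$

### 2.1 Solving the Model

Problem (3) minimizes a separable convex function under chain constraints, a well studied task (see Ahuja and Orlin [1]). We use a decomposition by thresholds, in the spirit of the method of Karp and Li [11] for assignment on a line. It will also accommodate the side constraints of Section 3.2.

For $j,k=1,\dots,n$ let

$$\delta_{jk}=f_j(k)-f_j(k-1)=\begin{cases}+1&\text{if } D_j-R_j\le 2k-2,\\ 0&\text{if } D_j-R_j=2k-1,\\ -1&\text{if } D_j-R_j\ge 2k,\end{cases}$$

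and define $g_k(i)=\sum_{j=i}^n d_j\delta_{jk}$ for $i=1,\dots,n+1$.

A vector $p\in\{1,\dots,n+1\}^n$ defines $e(p)\in E$ through $e(p)_j=|\{k:p_k\le j\}|$. Every $e\in E$ equals $e(p)$ for exactly one non-decreasing $p$, and for this vector $e_j\ge k$ holds if and only if $p_k\le j$.

**Lemma 2** *(i) For every $p$ we have $z(e(p))\le z(0)+\sum_{k=1}^n g_k(p_k)$, with equality if $p$ is non-decreasing.*

*(ii) Given the sorted items and intervals $J_1,\dots,J_n$ of $\{1,\dots,n+1\}$, the minimum of $g_k$ over each non-empty $J_k$, together with a minimizer, can be found in $O(n)$ total time.*

**Proof** (i) We have $f_j(e(p)_j)-f_j(0)=\sum_{k\le e(p)_j}\delta_{jk}$. Since $\delta_{jk}$ is non-decreasing in $k$, this is at most $\sum_{k:p_k\le j}\delta_{jk}$. The two sums coincide when $p$ is non-decreasing. Multiply by $d_j$ and sum over $j$.

(ii) For each $k$, divide $1,\dots,n$ into maximal *runs* of indices $j$ on which $\delta_{jk}$ is constant. By (2), $D_j-R_j$ changes by at most one from an index to the next. Such a change alters $\delta_{jk}$ for at most one $k$. Hence there are at most $2n$ runs in all, and one scan finds them.

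On a run $s,\dots,t$ with value $\delta$ we have

$$g_k(i)=g_k(t+1)+\delta\,(h_i-h_{t+1})\qquad(s\le i\le t+1),$$

which is monotone in $i$. Starting from $g_k(n+1)=0$, we can therefore minimize $g_k$ over $J_k$ in constant time per run. $\square$

## 3 The Lower Bounds

We now derive a bound for each problem. In both cases we prove validity, then dominance, and finally the worst-case ratio.

### 3.1 A Lower Bound for 2LSP

**Theorem 1** *The value*

$$L^s=\min_{e\in E}z(e)=z(0)+\sum_{k=1}^n\;\min_{1\le i\le n+1}g_k(i) \tag{5}$$

*is a lower bound for 2LSP. It can be computed, together with an optimal vector $e$, in $O(n)$ time after sorting.*

**Proof** Validity follows from (1) and Lemma 1. By Lemma 2(i), the right-hand side of (5) is at most $z(e)$ for every $e\in E$, and it is at least $z(e(p))$ when each $p_k$ minimizes $g_k$. Lemma 2(ii) gives such a $p$, and $e(p)$ is obtained by counting. $\square$

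**Theorem 2** *Every instance of 2LSP satisfies $L^s\ge L^s_{cut}$.*

**Proof** The bound $L^s_{cut}$ of [12] is the total height of the levels obtained by placing the sorted items side by side and cutting the row at the multiples of $W$. Items $1,\dots,j$ meet exactly $C_j$ of these levels. As in (1), $L^s_{cut}=\sum_j d_jC_j$, and (4) applies. $\square$

To determine the worst-case ratio, we turn an arbitrary $e\in E$ into a packing. The algorithm works in rounds. Round $k$ produces a set $M_k$ of width at most $W$ and a set $T_k$ of width at most $W/2$, and the sets $T_k$ share additional levels in pairs.

Collecting overflowing narrow items in additional levels is a familiar device (compare [17]). Reserving room for wide items before their turn is used in online bin packing with advice by Boyar, Kamali, Larsen and López-Ortiz [3]. The difficulty here is that model (3) reserves only half a level for such an item, whatever its true width. Step 3 repairs this by postponing one narrow item.

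**Algorithm PACK-S**

Assign each wide item $v$ to round $\sigma(v)=R_v+e_v$. These values lie in $\{1,\dots,2n\}$ and increase strictly with $v$, so a round receives at most one wide item. Keep the unpacked narrow items in a queue ordered by increasing *key*. Initially the key of an item is its index. For $k=1,\dots,2n$, execute round $k$ as follows.

*Step 1.* If the round has no wide item, perform Step 2. Otherwise let $v$ be its wide item. Let $K$ be the longest initial segment of the queue, possibly empty, whose keys are all smaller than $v$ and whose width is at most $W/2$. Perform Step 2 if $w(K)+w_v\le W$, and Step 3 otherwise.

*Step 2 (regular round).* Put into $M_k$ the wide item of the round, if any, and the longest initial segment of the queue that fits with it in a level. Put the next item of the queue, if any, into $T_k$.

*Step 3 (exceptional round).* Set $M_k=\{v\}$ and $T_k=K$. If an item follows $K$ in the queue and its key is smaller than $v$, raise its key to $v$.

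Packed items leave the queue. The output levels are the non-empty sets among $M_1,\dots,M_{2n}$ and $T_1\cup T_2,\;T_3\cup T_4,\dots,T_{2n-1}\cup T_{2n}$.

Keys never decrease. They remain distinct, because the index of a wide item is used as a key at most once. Every output set has width at most $W$. With a heap for the queue, the algorithm takes $O(n\log n)$ time.

**Lemma 3** *For every $e\in E$, PACK-S packs all the items, and its output $S$ satisfies*

$$N_j(S)\le\left\lfloor \tfrac32 f_j(e_j)\right\rfloor\qquad(j=1,\dots,n).$$

**Proof** Fix $j$ and let $F=f_j(e_j)$. By (2) and (4), $1\le F\le 2n$. Call an item of the queue *urgent* if its key is at most $j$. The urgent items always form an initial segment of the queue, and a non-urgent item never becomes urgent. For $k\le F$ define

$$c_k=\begin{cases}W&\text{if round $k$ has no wide item},\\ W-w_v&\text{if its wide item is } v\le j,\\ W/2&\text{if its wide item is } v>j.\end{cases}$$

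We prove three facts and then count the levels.

*(a) The initial width of the urgent items is at most $\sum_{k\le F}c_k$.*

Each wide item $v\le j$ has $\sigma(v)\le R_j+e_j\le F$. Let $s$ be the number of rounds $k\le F$ without a wide item. We claim that $s\ge e_j$. If no wide item $v>j$ has $\sigma(v)\le F$, then $s=F-R_j\ge e_j$. If some such $v$ does, then exactly $R_v$ of the first $\sigma(v)$ rounds have a wide item, so $s\ge\sigma(v)-R_v=e_v\ge e_j$.

Let $B$ be the total width of the wide items among $1,\dots,j$. Since $F+s\ge F+e_j\ge D_j$,

$$B+\sum_{k\le F}c_k=(s+R_j)W+(F-s-R_j)\frac W2=(F+s+R_j)\frac W2\ge(D_j+R_j)\frac W2\ge A_j .$$

The initial urgent width is $A_j-B$, which proves (a).

*(b) Each round $k\le F$ reduces the urgent width by at least $c_k$, or reduces it to zero.*

Suppose first that the round has no wide item, or has one with $v\le j$. Whether regular or exceptional, the round removes either the whole queue or an initial segment of width greater than $c_k$. This segment contains all urgent items or consists only of urgent items, as required.

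Suppose now that $v>j$. In both kinds of round $K$ is packed. If $K$ contains all urgent items, we are done. Otherwise the item $x$ following $K$ is urgent, and so are all items of $K$. The key of $x$ is at most $j<v$, so the maximality of $K$ gives $w(K)+w_x>W/2$. A regular round packs $x$, and an exceptional round raises its key to $v>j$. In either case all of $K\cup\{x\}$ ceases to be urgent. This proves (b).

*(c) Round $F$ packs all remaining urgent items. These items, and the wide item of the round if its index is at most $j$, lie in a single one of the sets $M_F$ and $T_F$.*

By (a) and (b), the urgent width at the start of round $F$ is at most $c_F$. If the round has a wide item $v>j$, then all urgent items belong to $K$, which goes entirely into $M_F$ or entirely into $T_F$. Otherwise the round is regular, since an exceptional round with $v\le j$ would have an urgent segment $K$ with $w(K)>c_F$. All urgent items then fit into $M_F$. This proves (c).

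Call an item *delayed* if its key is at some point raised from at most $j$ to more than $j$, and let $q$ be the number of delayed items. By (c), the delays occur in $q$ distinct exceptional rounds $k<F$. In each of them $M_k=\{v\}$ with $v>j$.

Consider the items among $1,\dots,j$ that are not delayed. They are packed in the first $F$ rounds. They avoid the $q$ sets $M_k$ just described and, by (c), one of $M_F$ and $T_F$. If $F$ is even, they occupy at most $F+F/2-q$ levels. If $F$ is odd, they avoid one of the levels $M_F$ and $T_F\cup T_{F+1}$, so they occupy at most $F+(F+1)/2-1-q$ levels. The delayed items occupy at most $q$ further levels. Hence $N_j(S)\le\lfloor 3F/2\rfloor$.

Finally, for $j=n$ no item can be delayed, so all items are packed. $\square$

**Theorem 3** $r(L^s)=\frac23$. *A level packing of height at most $\frac32L^s$ can be found in $O(n\log n)$ time.*

**Proof** Run PACK-S on an optimal solution of (3). By (1) and Lemma 3, $OPT\le h(S)\le\frac32L^s$.

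For tightness, take $W=5$ and five items of width $2$ and height $1$. Then $OPT=3$. Since $R_5=0$ and $D_5=4$, we have $L^s=\min_y\max\{y,4-y\}=2$. $\square$

Reading widths as job sizes and heights as processing times, or widths as demands and heights as round-trip distances, gives the following.

**Corollary 1** *There is an $O(n\log n)$ time $3/2$-approximation algorithm for minimizing the makespan on one batch machine with non-identical job sizes and no release dates. The same holds for unsplittable capacitated vehicle routing on a path with the depot at one end.*

### 3.2 A Lower Bound for 2LBP

Total height alone says too little about 2LBP, since levels slightly taller than $H/2$ waste almost half of each bin. We therefore add to the model constraints on the number of tall levels. They rest on the counting arguments behind the one-dimensional bounds of Martello and Toth [13] and of Fekete and Schepers [8].

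Let $a$ be the number of items taller than $2H/3$, and $b$ the number of items taller than $H/3$. For $1\le j\le b$, let $\pi(j)$ be the number of items taller than $\max\{H-h_j,\,H/3\}$. Call a positive integer $m$ *admissible* if some $e\in E$ satisfies

$$z(e)\le mH, \tag{6}$$

$$f_j(e_j)\le\min\{2C_j,\;2m-C_{\pi(j)}\}\qquad(j=1,\dots,b), \tag{7}$$

$$f_a(e_a)+f_b(e_b)\le 2m. \tag{8}$$

Define $L^b$ as the smallest admissible integer.

**Theorem 4** *The value $L^b$ is a lower bound for 2LBP.*

**Proof** Let $S$ be the set of levels of a solution with $m$ bins. We show that $m$ is admissible. Let $0\le i\le j\le b$, where either $i=0$ or $h_i+h_j>H$. Then

$$N_i(S)+N_j(S)\le 2m. \tag{9}$$

Indeed, a bin holds at most two levels counted by $N_j(S)$, as these are taller than $H/3$. If it holds a level counted by $N_i(S)$, it holds no other level counted by $N_j(S)$. So each bin contributes at most two to the sum.

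Take the vector $e$ given by Lemma 1. Then (6) follows from (1), and (8) follows from (9) for the indices $a$ and $b$. Inequality (9) for the indices $j$ and $\pi(j)$, in the appropriate order, gives

$$f_j(e_j)\le N_j(S)\le 2m-N_{\pi(j)}(S)\le 2m-C_{\pi(j)} .$$

Together with $f_j(e_j)\le 2C_j$, this is (7). $\square$

**Theorem 5** *The value $L^b$, and a vector $e\in E$ satisfying (6)–(8) for $m=L^b$, can be computed in $O(n\log n)$ time.*

**Proof** The constraints become weaker as $m$ grows, and $L^b\le n$ by Theorem 4. After sorting the items and computing $\pi$, we use binary search. It suffices to test a given $m$ in $O(n)$ time.

Let $U_j$ be the right-hand side of (7). That constraint reads $\lambda_j\le e_j\le\mu_j$, where $\lambda_j=D_j-U_j$ and $\mu_j=U_j-R_j$. Reject $m$ if some $\mu_j$ is negative. Otherwise $U_j\ge0$, and hence $\lambda_j\le n$, for all $j\le b$.

Let $J_k$ be the interval of those $i\in\{1,\dots,n+1\}$ such that

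- $i\le j$ for every $j\in\{1,\dots,b\}$ with $\lambda_j\ge k$, and
- $i>j$ for every $j\in\{1,\dots,b\}$ with $\mu_j<k$.

All endpoints are found in $O(n)$ time by bucketing the indices $j$ by $\lambda_j$ and by $\mu_j$, and sweeping over $k$. If $p_k\in J_k$ for all $k$, then $e(p)$ satisfies (7). The converse holds when $p$ is non-decreasing.

Let $\gamma^1_k,\gamma^2_k,\gamma^3_k$ be the minima of $g_k$ over the intersections of $J_k$ with $[1,a]$, $[a+1,b]$ and $[b+1,n+1]$, respectively. They are found by Lemma 2(ii). An empty intersection receives the value $\Omega=(m+n)H+1$. For integers $0\le\alpha\le\beta\le n$ put

$$G(\alpha,\beta)=z(0)+\sum_{k\le\alpha}\gamma^1_k+\sum_{\alpha<k\le\beta}\gamma^2_k+\sum_{k>\beta}\gamma^3_k .$$

Since $z(0)\ge 0$ and $g_k\ge -H$, a sum that uses $\Omega$ exceeds $mH$.

We claim that $m$ is admissible if and only if some pair $\alpha\le\beta$ satisfies

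$$f_a(\alpha)+f_b(\beta)\le 2m\qquad\text{and}\qquad G(\alpha,\beta)\le mH. \tag{10}$$

If $e$ satisfies (6)–(8), take $\alpha=e_a$, $\beta=e_b$, and the non-decreasing $p$ with $e=e(p)$. Lemma 2(i) gives $G(\alpha,\beta)\le z(e)$, so (10) holds. Conversely, given (10), let $p$ consist of the minimizers that define $G(\alpha,\beta)$. Then $e(p)$ satisfies (7), $e(p)_a=\alpha$ and $e(p)_b=\beta$. Also $z(e(p))\le G(\alpha,\beta)$ by Lemma 2(i). This proves the claim.

Prefix sums give $G(\alpha,\beta)=\Phi(\alpha)+\Psi(\beta)$ for two arrays $\Phi$ and $\Psi$. For fixed $\alpha$, the values $\beta\ge\alpha$ that satisfy the first inequality of (10) form an interval, computable in constant time. The position of the minimum of an array over any interval can be found in constant time after linear preprocessing (Bender and Farach-Colton [2]). Thus all values of $\alpha$ are tested in $O(n)$ time. $\square$

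**Theorem 6** *Every instance of 2LBP satisfies $L^b\ge\lceil L^s/H\rceil\ge L^b_{cut}$.*

**Proof** This follows from (6) and Theorem 2. $\square$

The worst-case analysis uses the following packing.

**Algorithm PACK-B**

*Step 1.* Find $e\in E$ satisfying (6)–(8) for $m=L^b$, and run PACK-S on it.

*Step 2.* Pack the resulting levels by First Fit Decreasing: take them in order of non-increasing height, and put each into the first bin that has room for it.

Both steps take $O(n\log n)$ time.

**Theorem 7** $r(L^b)=\frac12$. *Algorithm PACK-B uses at most $2L^b$ bins.*

**Proof** Let $m=L^b$, let $S$ be the set of levels of Step 1, and write $N_j=N_j(S)$ and $F_j=f_j(e_j)$. Lemma 3, with (1), (6) and (8), gives

$$N_j\le\tfrac32F_j,\qquad h(S)\le\tfrac32mH,\qquad N_a+N_b\le 3m. \tag{11}$$

Suppose that a level of height $t$ opens bin $2m+1$, and consider the first $2m$ bins at that moment. Each is filled to a height greater than $H-t$, with levels of height at least $t$. Let $j$ be the number of items of height at least $t$. Then $h_j=t$, and $N_j$ is the number of levels of height at least $t$. There are four cases.

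*Case 1: $t>H/2$.* Here $j\le b$ and $\pi(j)\ge j$. By (7), $F_j\le\min\{2C_j,\,2m-C_j\}\le 4m/3$. Hence $N_j\le 2m$, although there are at least $2m+1$ levels of height at least $t$.

*Case 2: $H/3<t\le H/2$.* Let $i=\pi(j)$, so that $N_i$ is the number of levels taller than $H-t$. Each of the $2m$ bins holds either at least two levels, or a single level taller than $H-t$. In both cases it contributes at least two to $N_i+N_j$. With the level that opens the new bin, we get $N_i+N_j\ge 4m+1$.

If $i=0$, then (7) gives $F_i+F_j\le 2m$. If $i\ge 1$, then $i\le b$, and $\pi(i)\ge j$ because $t>\max\{H-h_i,\,H/3\}$. With $\Gamma=C_i+C_j$, constraints (7) for $i$ and $j$ then give

$$F_i+F_j\le\min\{2\Gamma,\;4m-\Gamma\}\le\frac{8m}{3}.$$

In either case (11) yields $N_i+N_j\le 4m$, a contradiction.

*Case 3: $H/4<t\le H/3$.* Let $\theta=4t-H>0$. Give a level a *bonus* of $\theta$ if its height exceeds $2H/3$, of $\theta/2$ if its height lies in $(H/3,\,2H/3]$, and of $0$ otherwise. Its *weight* is its height plus its bonus. By (11), the total weight of $S$ is

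$$h(S)+\frac\theta2\,(N_a+N_b)\le\frac32\,m(H+\theta)=6mt. \tag{12}$$

A bin with at least three levels has weight at least $3t$. A bin with total bonus at least $\theta$ has weight greater than $H-t+\theta=3t$.

Consider any other bin among the $2m$. It holds at most two levels, has total bonus at most $\theta/2$, and is filled above $H-t\ge 2H/3$. So it holds exactly two levels, the first of height in $(H/3,\,2H/3]$ and the second of height in $[t,\,H/3]$. If the first is taller than $H/2$, the weight of the bin exceeds $H/2+t+\theta/2=3t$. Otherwise call the bin *light*.

There is at most one light bin. Indeed, suppose there were two. When the later one received its first level, the earlier one held only its own first level, by the order of packing. Both levels have height at most $H/2$, so the later bin would not have been opened.

A light bin has weight greater than $H-t\ge 2t$, and the level that opens the new bin has weight $t$. Whether or not a light bin exists, the total weight therefore exceeds $6mt$. This contradicts (12).

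*Case 4: $t\le H/4$.* Now $h(S)>2m(H-t)\ge\frac32mH$, contrary to (11).

Thus PACK-B uses at most $2L^b$ bins, and $r(L^b)\ge\frac12$.

For tightness, take the instance in the proof of Theorem 3 with $H=2$. It needs three levels and hence two bins. We have $a=0$, $b=5$ and $\pi(j)=0$ for all $j$. The vector $(e_1,\dots,e_5)=(0,1,1,2,2)$ gives the values $f_j(e_j)=1,1,2,2,2$ and satisfies (6)–(8) with $m=1$. Hence $L^b=1$. $\square$

## 4 Optimality of the Ratios

The matching negative result is the standard reduction from PARTITION, which we include for completeness.

**Theorem 8** *Unless P = NP, no polynomial-time lower bound has absolute worst-case ratio greater than $2/3$ for 2LSP, or greater than $1/2$ for 2LBP.*

**Proof** Given positive integers $w_1,\dots,w_n\le W$ with sum $2W$, it is NP-complete to decide whether they can be divided into two sets of sum $W$. Give each item height $1$, and let $H=2$.

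If the division exists, the optimal values of 2LSP and 2LBP are $2$ and $1$. Otherwise they are at least $3$ and $2$. A lower bound for 2LSP with ratio greater than $2/3$ therefore exceeds $2$ exactly when no division exists. Likewise, a lower bound for 2LBP with ratio greater than $1/2$ exceeds $1$ exactly when no division exists. $\square$

The same instances show that, unless P = NP, no polynomial-time algorithm improves on the absolute approximation ratios $3/2$ and $2$ of Theorems 3 and 7.
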